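# Computing the Solution of an Entropically Perturbed Linear Program in Polynomial Time

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider a standard form linear program with integer data, a constraint matrix $A$ of full row rank and a positive feasible point, perturbed by $\mu\sum_j x_j\ln x_j$ for a rational $\mu>0$. Fang and Tsao solved its unconstrained dual by a globally and quadratically convergent method, without bounding the time at which the quadratic phase begins. Later polynomial bounds control the objective value or the residual, and both can be doubly exponentially small far from the solution. We compute the solution itself in polynomial time. Given a bound on the subdeterminants of $A$, a number of linear programs independent of $b$, $c$ and $\mu$ yields a point from which Newton's method converges quadratically at once. The dual solution and every primal coordinate, however small, are then obtained to $p$ digits in time polynomial in the input length and nearly linear in $p$.

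## 1 Introduction

In 1993 Fang and Tsao [11] studied linear programming through an entropic perturbation and its unconstrained dual. Their Theorems 7 and 8 assert that a curved search converges to the dual solution $w^*$ globally and at a quadratic rate. No bound is given on the number of iterations, on the region of quadratic convergence, or on the precision needed for the exponentials.

Polynomial algorithms for entropy optimization and geometric programming have since been given by Potra and Ye [17], Straszak and Vishnoi [19], Bürgisser et al. [3], and Friedland and Gaubert [13]. Strongly polynomial algorithms exist for matrix scaling [9, 15]. These bounds concern the objective value, the residual of the constraints, or an absolute error in the primal solution. As Section 2 shows, such a guarantee may need exponentially many digits before it says anything about $w^*$. This is the distinction between weak and strong approximation drawn in [10].

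The closest result on the distance to the solution is that of Hochbaum and Shanthikumar [14] for separable convex programs. Its running time is polynomial in the largest subdeterminant of $A$, which can be exponential in the input length, and it takes the function values from an oracle. Their proximity theorem can be combined with the ellipsoid method when these values have polynomial length. Here they can have exponential length, because the coordinates of the primal solution $x^*$ can be doubly exponentially small or large. We know of no earlier polynomial-time algorithm that approximates $w^*$ for general $A$.

In this paper we give one. Assume integer data, a rational $\mu>0$, an $m\times n$ matrix $A$ of rank $m$, and a positive feasible point. Let $L$ be the input length and let $\kappa\le 2^L$ be a known bound on the subdeterminants of $A$. We compute a rational $w$ and a floating-point $x$ with
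$$\|A^T(w-w^*)\|_\infty\le\mu2^{-p},\qquad |x_j/x_j^*-1|\le2^{-p}\quad(j=1,\dots,n).$$
The method solves $O(mn\log(n+\kappa))$ linear programs and then takes $\lceil\log_2p\rceil$ Newton steps. It uses $\mathrm{poly}(L)\cdot p\cdot\mathrm{polylog}(2p)$ bit operations. Its central step also works for other separable perturbations, provided that the derivatives of the dual terms are continuous, strictly increasing and efficiently computable, and that a box containing the solution is known.

Bounds depending only on $A$ go back to Tardos [20] and Vavasis and Ye [22], and were recently extended to separable quadratic objectives [7]. Linear programming itself is now known to be strongly polynomial [16], but any polynomial-time algorithm for it suffices here.

Section 2 gives a sensitivity bound and Section 3 locates the solution coarsely. Section 4 presents a reweighted search, whose convergence is proved in Section 5. Section 6 treats the arithmetic and states the main theorem. Section 7 returns to the unperturbed program, and Section 8 concludes.

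## 2 The Unconstrained Convex Program and Its Sensitivity

Let $A$ have columns $a_1,\dots,a_n$ and rank $m\ge1$. We consider

**Program $P$:** Minimize $c^Tx$ subject to $Ax=b$, $x\ge0$.

**Program $P_\mu$:** Minimize $c^Tx+\mu\sum_jx_j\ln x_j$ subject to $Ax=b$, $x\ge0$.

We assume throughout that some feasible $x$ is positive. The feasible domain may be unbounded. The data $A,b,c$ are integral and $\mu>0$ is rational. Their total binary length is $L$, so the subdeterminants of $(A,b)$ are at most $2^L$ in absolute value.

Put $y=w/\mu$, $q_j=c_j/\mu+1$ and $z(y)=A^Ty-q$. The dual of [11], written as a minimization and divided by $\mu$, is

**Program $D_\mu$:** Minimize $F(y)=\sum_je^{z_j(y)}-b^Ty$ over $y\in R^m$.

By Theorem 4 of [11], full row rank and a positive feasible point imply that $D_\mu$ has a unique solution $y^*=w^*/\mu$. Moreover, with $z^*=z(y^*)$, the vector $x_j^*=e^{z_j^*}$ satisfies $Ax^*=b$ and solves $P_\mu$.

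*Observation 1:* Take the constraints $x_1+x_2+x_3=1$ and $x_2-x_3=0$, with $c=(0,1,1)$ and $\mu=2^{-s}$, so that $L=O(s)$. Then $x_2^*=x_3^*=x_1^*e^{-1/\mu}$. At $w=w^*+(0,\frac12)$ the three exponentials are
$$x_1^*,\qquad x_1^*e^{-1/(2\mu)},\qquad x_1^*e^{-3/(2\mu)}.$$
Hence $F-\min F$ and both entries of $\nabla F$ are at most $e^{-1/(2\mu)}$ in absolute value. A tolerance $\varepsilon$ on either quantity excludes this point only if $\ln(1/\varepsilon)\ge2^{s-1}$.

Let $\kappa\le2^L$ be a known integer such that, for every basis $B$, all entries of $A_B^{-1}A$ are at most $\kappa$ in absolute value. By Cramer's rule, any bound on the subdeterminants will do. Put $\chi=m\kappa$. For a positive diagonal matrix $D$, let
$$\Pi_D=A^T(ADA^T)^{-1}AD .$$
Cramer's rule and the Cauchy–Binet formula give the known identity [1]
$$\Pi_Dv=\sum_B\lambda_B(A_B^{-1}A)^Tv_B,$$
where the $\lambda_B$ sum to one and are proportional to $(\det A_B)^2\det D_B$. Consequently
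$$\|\Pi_Dv\|_\infty\le\chi\|v\|_\infty\quad\text{for all }D\text{ and }v. \tag{1}$$

It costs nothing to replace the exponential by strictly increasing functions $g_j$. The optimality condition then becomes
$$Ax^*=b,\qquad x_j^*=g_j(z_j^*),\qquad z^*=z(y^*). \tag{2}$$
This is the optimality condition for minimizing $\sum_jG_j(z_j(y))-b^Ty$ with $G_j'=g_j$. That problem is dual to a linear program perturbed by the conjugates of the $G_j$.

Suppose that $Ax=b$ and that $u\in R^n$ satisfies
$$\operatorname{sign}(u_j-z_j^*)=\operatorname{sign}(x_j-x_j^*)\quad\text{for all }j. \tag{3}$$
Then $x-x^*=D(u-z^*)$ for some positive diagonal $D$. Since $A(x-x^*)=0$, we have $\Pi_D(u-z^*)=0$. On the other hand, $\Pi_D$ fixes $z(y)-z^*$ for every $y$, because this vector lies in the range of $A^T$. Thus $z(y)-z^*=\Pi_D(z(y)-u)$, and (1) gives the following proximity bound.

**Theorem 1:** Assume (2), $Ax=b$ and (3). Then every $y$ satisfies $\|z(y)-z^*\|_\infty\le\chi\|z(y)-u\|_\infty$.

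## 3 A Coarse Solution

We first confine $z^*$ to a box whose width does not depend on $b$, $c$ or $\mu$. As in Tardos's framework [8, 20], we determine one coordinate, fix it, and repeat.

Choose a basis $B$ and put $\nu=\|A_B^{-1}b\|_\infty$. If $\nu>0$, choose an integer $\ell$ with $\nu\le e^\ell\le8\nu$. Otherwise put $\ell=-\infty$. By linear programming, compute
$$\theta_0=\inf_y\max_jz_j(y).$$
When $\theta_0$ is finite, the dual of this program gives a vector $h\ge0$ with $Ah=0$, $\sum_jh_j=1$ and $h^Tz(y)=\theta_0$ for all $y$. If $\nu=0$, then $Ax^*=0$ and $x^*>0$, so $\theta_0$ is finite. Hence $\theta=\max\{\theta_0,\ell\}$ is always finite.

Next, maximize $b^Ty$ subject to $z_j(y)\le\theta$ for all $j$. This program and its dual are both feasible. Let $y^0$ be optimal and let $x^0$ be a basic optimal dual solution. Then $Ax^0=b$ and $x^0\ge0$, and $z_j(y^0)=\theta$ whenever $x_j^0>0$. Changing basis in each direction gives
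$$\nu/\chi\le\|x^0\|_\infty\le\chi\nu .$$

Put $d_j=z_j^*-\theta$ and $\xi_j=e^{-\theta}x_j^0\in[0,\chi]$. By complementarity, $b^T(y^*-y^0)=\sum_jx_j^0d_j$. Therefore $F(y^*)\le F(y^0)$ implies
$$\sum_j(e^{d_j}-\xi_jd_j)\le n .$$
For $d>0$ we have $e^d\ge d^2/2\ge(2\xi+1)d-(2\xi+1)^2/2$. Writing $d^+=\max\{d,0\}$, it follows that
$$e^d-\xi d\ge\xi|d|+d^+-\tfrac92\chi^2$$
for all real $d$ and all $\xi\in[0,\chi]$. Summing gives
$$\sum_j\big(\xi_j|d_j|+d_j^+\big)\le6n\chi^2. \tag{4}$$

There are two cases.

- If $\theta=\theta_0$, take $j$ with $h_j\ge1/n$. Since $\sum_ih_id_i=0$, inequality (4) gives $|d_j|\le6n^2\chi^2$.
- If $\theta>\theta_0$, then $\theta=\ell$. Take $j$ with $x_j^0$ largest. Then $\xi_j\ge1/(8\chi)$, and (4) gives $|d_j|\le48n\chi^3$.

Setting $t=\lfloor\theta\rfloor$ proves the next result. The integrality of the data was not used.

**Theorem 2:** Two linear programs yield an index $j$ and an integer $t$ with $|z_j^*-t|\le49n^2\chi^3$.

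Now suppose that we have a set $J$ of linearly independent columns and integers $t_j$ with $|z_j^*-t_j|\le E$ for $j\in J$. Let $\tilde y$ minimize $F$ subject to $z_j(y)=t_j$ for $j\in J$. This point serves only the analysis. Its optimality conditions give a vector $x$ with $Ax=b$ and $x_j=e^{z_j(\tilde y)}$ for $j\notin J$. Apply Theorem 1 with
$$u_j=z_j(\tilde y)\quad(j\notin J),\qquad u_j=z_j^*+\operatorname{sign}(x_j-x_j^*)\quad(j\in J).$$
This gives
$$\|z(\tilde y)-z^*\|_\infty\le\chi(E+1). \tag{5}$$

If $|J|<m$, the restricted problem again has the form $D_\mu$. To see this, extend $J$ to a basis $B$ and put $T=A_B^{-1}A$, $\beta=A_B^{-1}b$ and $I=B\setminus J$. Let $U$ index the columns outside the span of $A_J$. In the variables $z_I$, the restricted problem has matrix $T_{I,U}$, right-hand side $\beta_I$ and shifts
$$q_j'=q_j-\sum_{i\in B}T_{ij}q_i-\sum_{i\in J}T_{ij}t_i\qquad(j\in U). \tag{6}$$
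The remaining exponentials are constant. The matrix $T_{I,U}$ has full row rank, and $x_U^*$ is a positive feasible point. Each basis of $T_{I,U}$, together with $J$, is a basis of $A$, and its tableau is a submatrix of the corresponding tableau of $A$. So the bound $\kappa$ remains valid.

Theorem 2 therefore gives $j\in U$ and an integer $t_j$ with $|z_j(\tilde y)-t_j|\le49n^2\chi^3$. We add $j$ to $J$. By (5), the errors after $i$ such steps are at most $E_i$, where
$$E_0=0,\qquad E_{i+1}=\chi E_i+50n^2\chi^3 .$$
After $m$ steps the fixed values determine a single point $y^\circ$. By (5), its error is less than $E_{m+1}\le50(m+1)n^2\chi^{m+3}$. We have proved:

**Theorem 3:** At most $2m$ linear programs yield a point $y^\circ$ with
$$\|z(y^\circ)-z^*\|_\infty<R:=50(m+1)n^2\chi^{m+3}.$$

## 4 A Reweighted Search Algorithm

Inside this box we replace each exponential by a piecewise linear function on a fine grid. The grid has exponentially many cells, and we can inspect only a few of them.

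For each $j$, let $\zeta_{j,0}<\dots<\zeta_{j,K}$ be breakpoints and let $\sigma_{j,0}<\dots<\sigma_{j,K-1}$ be slopes. Let $\varphi_j$ be continuous on $[\zeta_{j,0},\zeta_{j,K}]$, with slope $\sigma_{j,k}$ on the *cell* $[\zeta_{j,k},\zeta_{j,k+1})$, and equal to $+\infty$ outside this interval. The right endpoint is assigned to the last cell. We assume that the following program is feasible.

**Program $S$:** Minimize $\sum_j\varphi_j(z_j(y))-b^Ty$.

Its domain is a polytope, so it has a solution. By linear programming duality, $y$ is optimal if and only if
$$Ax=b\quad\text{for some }x\text{ with }x_j\in\partial\varphi_j(z_j(y))\text{ for all }j. \tag{7}$$

The algorithm below keeps a weight on every cell and doubles weights as in Clarkson's method [4]. It is deterministic and reads only slopes and breakpoints. The monotonicity of $\partial\varphi_j$ takes the place of Clarkson's violated constraints.

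**The RS (Reweighted Search) Algorithm**

*Initialization:* Give every cell of every coordinate the weight 1.

*Iteration:*

*Step 1:* For each $j$, let $W_j$ be the total weight of its cells. For $i=1,\dots,9n$, mark the first cell at which the cumulative weight reaches $iW_j/(9n)$. Form *blocks*, namely each marked cell by itself and each maximal run of unmarked cells. Call a block *long* if it has more than one cell.

*Step 2:* Let $\psi_j$ be the convex piecewise linear function with the same domain as $\varphi_j$ whose slope on each block is that of $\varphi_j$ on the last cell of the block. Find a minimizer $y$ of $\sum_j\psi_j(z_j(y))-b^Ty$.

*Step 3:* If no $z_j(y)$ lies in a long block, stop and return $y$. Otherwise, for every $j$ such that $z_j(y)$ lies in a long block, double the weights of the cells of that block.

*Observation 2:* The last cell is always marked, so each coordinate has at most $18n$ blocks. A run of unmarked cells lies between two consecutive thresholds of the cumulative weight. Hence a long block has weight less than $W_j/(9n)$.

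*Observation 3:* Step 2 is a linear program with $O(n^2)$ variables. Write $z_j(y)-\zeta_{j,0}$ as a sum of one variable per block, each lying between zero and the length of its block. The slopes then occur only in the objective.

## 5 Convergence Properties

We bound in turn the number of iterations, the distance of the result from the solution of (2), and the error of the Newton steps that follow.

**Theorem 4:** If Program $S$ is feasible, the RS algorithm stops after at most $1+9n\ln K$ iterations and returns an optimal solution of $S$.

*Proof:* In a given iteration, let $z=z(y)$, and let $x$ satisfy (7) with $\psi_j$ in place of $\varphi_j$. Put $\sigma_{j,-1}=-\infty$. Suppose that $z_j$ lies in the block of cells $k,\dots,l$. The slope of $\psi_j$ is $\sigma_{j,l}$ on this block and $\sigma_{j,k-1}$ just to its left. If $k=l$, it follows that $\partial\psi_j(z_j)=\partial\varphi_j(z_j)$. Thus $y$ satisfies (7) when the algorithm stops. If $k<l$, the block does not contain the last cell, and
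$$\zeta_{j,k}\le z_j<\zeta_{j,l+1},\qquad\sigma_{j,k-1}\le x_j\le\sigma_{j,l}. \tag{8}$$

Fix, once and for all, an optimal solution $\hat y$ of $S$, with $\hat z=z(\hat y)$ and multipliers $\hat x$. Let $k_j$ be the cell of $\hat z_j$. Call the cells $k_j-1,k_j,k_j+1$ of coordinate $j$ *special*, where they exist. There are at most $3n$ special cells.

We claim that every iteration that does not stop doubles the weight of a special cell. Since $Ax=A\hat x$,
$$\sum_j(x_j-\hat x_j)(z_j-\hat z_j)=(x-\hat x)^TA^T(y-\hat y)=0. \tag{9}$$
If $z_j$ lies in a block of one cell, the $j$-th term is nonnegative because $\partial\varphi_j$ is monotone. If $z_j$ lies in a long block $k,\dots,l$ containing no special cell, then $k_j\ge l+2$ or $k_j\le k-2$. By (8):

- In the first case, $\hat z_j>z_j$ and $\hat x_j\ge\sigma_{j,l+1}>x_j$.
- In the second case, $\hat z_j<z_j$ and $\hat x_j\le\sigma_{j,k-2}<x_j$.

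In both cases the $j$-th term is positive. At least one $z_j$ lies in a long block, so (9) forces one of these blocks to contain a special cell. This proves the claim.

After $t$ iterations that do not stop, some special cell therefore has weight at least $2^{t/(3n)}$. By Observation 2, each $W_j$ is at most $K(1+\frac1{9n})^t$. Hence
$$\frac tn\Big(\frac{\ln2}3-\frac19\Big)\le\ln K .$$
The factor in parentheses exceeds $1/9$, so $t\le9n\ln K$. □

**Theorem 5:** Let each $g_j$ be continuous and strictly increasing on $[\zeta_{j,0},\zeta_{j,K}]$. Suppose that (2) has a solution with every $z_j^*$ in the interior of this interval. Suppose also that all cells have length at most $\delta$ and that
$$g_j(\zeta_{j,k})<\sigma_{j,k}<g_j(\zeta_{j,k+1})\quad\text{for all }j,k. \tag{10}$$
Then $S$ is feasible, and each of its solutions satisfies $\|z(y)-z^*\|_\infty\le\chi\delta$.

*Proof:* The point $y^*$ is feasible, and (10) makes the slopes strictly increasing. Let $y$ and $x$ satisfy (7). Let $u_j$ be the point of $[\zeta_{j,0},\zeta_{j,K}]$ at which $g_j$ is nearest to $x_j$. Either $g_j(u_j)=x_j$, or $u_j$ is an endpoint and $x_j$ lies beyond the range of $g_j$ on that side. Since $z_j^*$ is interior, (3) holds in both cases.

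If $z_j(y)$ is interior to a cell, then $x_j$ is the slope of that cell, and (10) puts $u_j$ in the same cell. If $z_j(y)$ is a breakpoint, then $x_j$ lies between the adjacent slopes, one of which is infinite at an endpoint. So $u_j$ lies in an adjacent cell. Thus $\|z(y)-u\|_\infty\le\delta$, and Theorem 1 applies. □

We now return to $g_j=\exp$.

**Theorem 6:** Let $y^+$ be the result of a full Newton step for $F$ at $y$. If $\|z(y)-z^*\|_\infty\le1$, then
$$\|z(y^+)-z^*\|_\infty\le\chi\,\|z(y)-z^*\|_\infty^2 .$$

*Proof:* Put $v=z(y)-z^*$, $x_j=e^{z_j(y)}$ and $X=\operatorname{diag}(x)$. The Hessian of $F$ is $AXA^T$. Its gradient is $A(x-x^*)=AX(\mathbf 1-e^{-v})$, where the exponential is taken coordinatewise. Since $\Pi_Xv=v$,
$$z(y^+)-z^*=\Pi_X(v-\mathbf 1+e^{-v}).$$
For $|t|\le1$ we have $0\le t-1+e^{-t}\le t^2$. The result follows from (1). □

The complete method is as follows.

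*Phase 1:* Compute $y^\circ$ and $R$ by Theorem 3.

*Phase 2:* Put $\delta=1/(4\chi^2)$, $K=2R/\delta$ and $\zeta_{j,k}=z_j(y^\circ)-R+k\delta$. Run the RS algorithm with slopes satisfying (10) for $g_j=\exp$. Call the result $y_0$.

*Phase 3:* Take Newton steps $y_0,y_1,y_2,\dots$.

Since $\ln K=O(m\log(n+\kappa))$, the first two phases solve $O(mn\log(n+\kappa))$ linear programs. Put
$$\eta_i=2^{-2^i}/(2\chi),\qquad\text{so that}\qquad\eta_{i+1}=2\chi\eta_i^2 .$$
Theorem 5 gives $\|z(y_0)-z^*\|_\infty\le\chi\delta=\eta_0$. By Theorem 6 and induction,
$$\|z(y_i)-z^*\|_\infty\le\eta_i\qquad(i\ge0). \tag{11}$$
This remains true if the step from $y_i$ is computed with an error of at most $\chi\eta_i^2$ in each coordinate of $z$.

## 6 Implementation Issues

It remains to count bit operations. A *floating-point number* is $a2^\alpha$, where both integers $a$ and $\alpha$ are written in binary. A *sparse number* is a finite list of floating-point numbers, standing for their sum. We use two standard facts.

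- A rational linear program can be solved in polynomial time, with basic optimal solutions when it is in standard form. The vertices of a rational polytope have polynomial length [18].
- The constant $\ln2$, and $e^t$ for bounded $t$, can be computed to $N$ bits in $N\,\mathrm{polylog}\,N$ time [2].

Subtracting an integer multiple of $\ln2$ from $t$ then gives $e^t$ in floating point, for any rational $t$. Relative error $2^{-N}$ costs time nearly linear in $N$ plus the length of $t$.

**1. Phase 1 and the weights.** The entries of $T$ and $\beta$ are ratios of subdeterminants of $(A,b)$, so $|\ell|=O(L)$ when $\ell$ is finite. A finite $\theta_0$ equals $-h^Tq'$, so $|\theta_0|\le\|q'\|_\infty$. By (6), each step adds $O(L)$ bits to the length of the integers $t_j$. Hence Phase 1 takes polynomial time.

After $t$ iterations of the RS algorithm, the weights of a coordinate are powers of two not exceeding $2^t$. They are constant on at most $2t+1$ runs of cells. We store these runs and find the marked cells by integer arithmetic. The constraints in Step 2 depend on earlier solutions only through cell indices, so their length does not grow.

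**2. The slopes.** For $g_j=\exp$, let $\sigma_{j,k}$ be a floating-point approximation of $e^{\zeta_{j,k}+\delta/2}$ with relative error at most $\delta/4$, computed by a fixed deterministic routine. Since $\delta\le1$, condition (10) holds. Each slope is computed, when needed, in polynomial time.

**3. The linear programs.** Written out in binary, the slopes could have exponential length. We shorten the objective without changing the order of the vertices, in the spirit of Frank and Tardos [12]. The gap argument is familiar from sparse polynomials [6].

Suppose that the slopes are sparse numbers of polynomial length. Collect the objective of Step 2 as
$$\sum_i2^{\alpha_i}\gamma_i^Tv,\qquad\alpha_1>\alpha_2>\cdots,$$
where the $\gamma_i$ are integer vectors and $v$ ranges over a rational polytope. From the data we can compute a number $H$ of polynomial length with the following property. For any two vertices $v,v'$, some common positive multiplier turns the numbers $\gamma_i^T(v-v')$ into integers $N_i$ with $|N_i|\le H$.

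Take the least integer $G$ with $2^G>2H$. Replace each gap $\alpha_i-\alpha_{i+1}$ by $\min\{\alpha_i-\alpha_{i+1},G\}$, and shift the exponents so that the smallest is zero. The new objective has polynomial length.

To compare the two objectives, split the indices into groups at the gaps of size at least $G$. The replacement multiplies the part of $\sum_iN_i2^{\alpha_i}$ belonging to each group by a positive factor. Consider the first group whose part is nonzero, and let $\alpha$ be its lowest exponent. Its part has absolute value at least $2^\alpha$, while all later terms together are at most $2H2^{\alpha-G}<2^\alpha$ in absolute value. This holds both before and after the replacement, so the sign of the sum is unchanged.

The two objectives therefore have the same optimal vertices, and hence the same optimal face. Step 2 is thus one ordinary linear program of polynomial length.

Together with Theorems 4 and 5, this proves a result for general perturbations.

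**Theorem 7:** Let $A$ be an integer matrix of full row rank, $b$ an integer vector and $q$ a rational vector. Suppose that we are given rational intervals, the $j$-th containing $z_j^*$ in its interior, where $y^*$ solves (2). Assume that $g_j$ is continuous and strictly increasing on the $j$-th interval. Assume also that, given rationals $\zeta<\zeta'$ in this interval, a deterministic polynomial-time routine returns a sparse number strictly between $g_j(\zeta)$ and $g_j(\zeta')$. Then a rational $y$ with $\|z(y)-z^*\|_\infty\le2^{-p}$ can be computed in time polynomial in $p$ and the length of the input.

**4. The Newton steps.** The Hessian can have a doubly exponential condition number, as it does in Observation 1. We rescale the Newton equation with a basis of maximum weight, a device used by Vavasis [21] for weighted least squares.

At the iterate $y_i$, write $z=z(y_i)$ and $X=\operatorname{diag}(e^{z_j})$. Find by the greedy algorithm a basis $B$ maximizing $\sum_{k\in B}z_k$. Put $T=A_B^{-1}A$ and $\beta=A_B^{-1}b$, with rows indexed by $B$. A basis exchange shows that
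$$T_{kj}\ne0\quad\text{implies}\quad z_j\le z_k. \tag{12}$$
Let $d=A_B^T(y_i^+-y_i)$. The Newton equation is $TXT^Td=\beta-TX\mathbf 1$. Dividing row $k$ by $e^{z_k}$ turns it into $Md=r$, where
$$M_{kl}=\sum_jT_{kj}T_{lj}e^{z_j-z_k},\qquad r_k=\beta_ke^{-z_k}-\sum_jT_{kj}e^{z_j-z_k}.$$

By (12), every exponential that occurs in the sums with a nonzero coefficient is at most 1. Since $\beta=Tx^*$, (11) and (12) give $|\beta_k|e^{-z_k}\le2n\kappa$. If $\beta_k\ne0$, then $|\beta_k|\ge2^{-L}$, and so $e^{-z_k}\le2^{O(L)}$. If $\beta_k=0$, the term is omitted. Thus $M$ and $r$ can be computed in fixed-point arithmetic, with exponentials below the working precision replaced by zero.

The system is well conditioned. Indeed, $\Pi_X=T^T(TXT^T)^{-1}TX$ and $T_B$ is the identity. So $M^{-1}=(TXT^T)^{-1}X_B$ is the $B\times B$ submatrix of $\Pi_X$, and (1) gives $\|M^{-1}\|_\infty\le\chi$. Also $\|d\|_\infty\le1$, by (11) and Theorem 6.

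Consequently, errors of norm at most $\gamma\le1/(2\chi)$ in $M$ and $r$ change $d$ by at most $4\chi\gamma$. They change the step $T^Td$ in $z$ by at most $4\chi^2\gamma$. Take $\gamma=\eta_i^2/(8\chi)$ and solve the approximate system exactly by fraction-free elimination. Then round the new iterate, changing $z$ by at most $\chi\eta_i^2/2$. The total error is at most $\chi\eta_i^2$, so (11) holds.

This step uses $\mathrm{poly}(L)$ arithmetic operations and exponentials on numbers of $\mathrm{poly}(L)\cdot2^i$ bits. With fast multiplication, its cost is $\mathrm{poly}(L)\cdot2^i\,\mathrm{poly}(i+1)$.

After $i=\lceil\log_2p\rceil$ steps, (11) gives $\|z(y_i)-z^*\|_\infty\le2^{-p-1}$. Put $w=\mu y_i$, and let $x_j$ approximate $e^{z_j(y_i)}$ in floating point with relative error at most $2^{-p-2}$. This proves our main theorem.

**Theorem 8:** Let $A,b,c$ be integral and $\mu>0$ rational, of total length $L$. Suppose that $A$ has full row rank and that Program $P$ has a positive feasible point. Let $\kappa\le2^L$ be a given integer bound on the entries of all matrices $A_B^{-1}A$. For every integer $p\ge1$, the method deterministically computes a rational $w$ and a floating-point $x$ with
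$$\|A^T(w-w^*)\|_\infty\le\mu2^{-p},\qquad|x_j/x_j^*-1|\le2^{-p}\quad(j=1,\dots,n).$$
It solves $O(mn\log(n+\kappa))$ linear programs of length $\mathrm{poly}(L)$ and takes $\lceil\log_2p\rceil$ Newton steps. It uses $\mathrm{poly}(L)\cdot p\cdot\mathrm{polylog}(2p)$ bit operations in all.

*Observation 4:* The choice $\kappa=2^L$ is always valid, so polynomial time needs no further information about $A$. For a totally unimodular matrix, $\kappa=1$ and $O(mn\log(n+1))$ linear programs suffice, whatever $b$, $c$, $\mu$ and $p$ may be.

*Observation 5:* The entries of $A_B^{-1}$ are at most $2^L$ in absolute value, and $\mu\le2^L$. Raising $p$ by $O(L)$ therefore gives $\|w-w^*\|_\infty\le2^{-p}$ as well.

## 7 An ε-Optimal Solution

The floating-point vector $x$ can be made exactly feasible. Let $B$ be a basis satisfying (12) at the last iterate. Keep $x_j$ for $j\notin B$, and reset
$$x_k=\beta_k-\sum_{j\notin B}T_{kj}x_j\qquad(k\in B).$$
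Each new coordinate is a sparse number divided by $\det A_B$, and now $Ax=b$. By (11) and (12), $T_{kj}\ne0$ implies $x_j^*\le2x_k^*$. Hence $|x_k/x_k^*-1|\le2n\kappa2^{-p}$. Raising $p$ by $O(L)$ restores the accuracy of Theorem 8, and $x$ is then positive.

Theorem 6 of [11] gives a sufficient condition on $\mu$ for $x^*$ to be $\varepsilon$-optimal in $P$ when the feasible domain is bounded. The actual error is exponentially small in $1/\mu$ as $\mu\to0$ [5, 23], and we can now compute it.

Suppose that $P$ has a finite optimal value $v^*$, and let $s\ge0$ be the slack vector of an optimal solution of its linear dual. Then $c^Tx^*-v^*=s^Tx^*$. This is zero if $s=0$. Otherwise it is a sum of positive terms, each known to any prescribed relative accuracy. Such a sum can be formed in floating point by discarding the terms that are negligible beside the largest. We obtain:

**Theorem 9:** Under the assumptions of Theorem 8, if $P$ has a finite optimal value $v^*$, then $c^Tx^*-v^*$ can be computed with relative error at most $2^{-p}$ within the same time bound.

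## 8 Concluding Remarks

We have replaced the qualitative global and quadratic convergence of [11] by explicit bounds on the distance to the solution. The number of linear programs solved before the quadratic phase, and the constant in that phase, are bounded in terms of $A$ alone. The whole computation takes polynomial time on a Turing machine, even when the coordinates of the solution differ by doubly exponential factors.

The method calls a linear programming algorithm, so it is a method for the perturbed problem and gives no faster way to solve Program $P$. It also differs from the curved search of [11], for which we prove no complexity bound. We do not claim that it is strongly polynomial, and we have made no numerical experiments. It would be interesting to know whether the factor $m$ in the number of linear programs, which comes from the accumulation of errors in Section 3, can be removed.
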